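# Limits of Federated Learning with Local Momentum and Data-Dependent Stopping: Tight Error Floor and Server Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedCPSL algorithm of Wang, Xu, Yuan and Quek lets each edge device choose how many local momentum steps to run. Its analysis treats this number as independent of the samples drawn in the run. We determine how far the guarantee extends when a device may look at its samples before it stops. Devices run between $\underline Q\ge2$ and $\overline Q$ steps, with momentum $\gamma$ and a local step size obeying the restriction used for FedCPSL. They truthfully upload the model difference and the step count. Consider nonnegative $L$-smooth costs with initial value at most $\Delta$ and gradient variance at most $\sigma^2$. Over worst-case costs, noise laws and stopping rules, the smallest expected squared gradient norm that any server can guarantee is $\Theta(\min\{L\Delta,\mathcal E\})$, however many rounds and devices it uses. The quantity $\mathcal E$ is explicit, and equals $\gamma^2\sigma^2/\underline Q$ when $\overline Q\ge2\underline Q$. The lower bound comes from two quadratic problems whose uploads have exactly the same law, and a positive floor persists under Gaussian noise. With a small local step size and exact pseudo-label updates, a new server attains the floor up to a constant. Changing the one uploaded vector removes it.

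**Index Terms:** Federated learning, heterogeneous local updates, local momentum, optional stopping, lower bounds.

## I. Introduction

Edge devices in federated learning (FL) differ in speed, energy and data, so it is attractive to let each one decide how much local work to do. FedCPSL [1] is a personalized semi-supervised FL algorithm built on this idea. An active device runs a time-varying number of momentum steps and uploads one vector and one scalar, namely its model difference and its effective step count. The server divides the first by the second. Theorem 1 of [1] gives a stationarity bound for the global model that can be made arbitrarily small.

That analysis treats the step count as independent of the gradient noise in the run. This is appropriate when the count is set by the battery or the channel. It does not cover a device that stops because its loss has flattened or because it has just seen an unusually large gradient. Client-side early stopping is used in [2], and the local work is posed as an optimal stopping problem in [3].

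One expects a stopped average to be biased. One might also expect a better server to remove the bias, since it is told the step count, receives no false data, and can query the same model as often as it likes. We show that this is true without local momentum and false with it. The stopping decision can depend on the momentum buffer, which the server never sees.

### A. Related works

Normalized aggregation, including its form for local momentum, is due to FedNova [4]. The control variables of FedCPSL come from SCAFFOLD [5]. These analyses do not treat step counts that depend on the current samples. Error floors are known for arbitrary device participation [6], and limitations of momentum are known under cyclic participation [7]. Both are driven by differences between the local costs. Our floor holds for identical devices under full participation.

In sequential analysis, a stopped sum satisfies Wald's identity [8], whereas a stopped average can be biased [9], [10]. These results concern particular estimators, and the mean remains identifiable from the stopped sum and the count. We prove that momentum destroys identifiability itself. The closest statistical problems are self-selection models [11] and estimation with data missing not at random [12]. We know of no earlier lower bound for arbitrary FL servers under data-dependent stopping.

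Our server borrows two ideas. It freezes the model while collecting gradients, as Malenia SGD does [13]. It also fixes the weight of each observation before seeing it, by a scalar variant of the decorrelation recursion in [14].

### B. Contribution

**1) Lower bound:** For devices that upload as in FedCPSL, we prove an error floor for every server (Theorem 1). A floor remains under Gaussian noise with a single stopping decision per run (Theorem 2).

**2) Algorithm design:** We give a server that matches the floor up to an absolute constant, for all $\gamma$ and all $2\le\underline Q\le\overline Q$ (Theorem 3). It allows nonconvex costs, non-i.i.d. data and partial participation, and it needs a small local step size.

**3) Removing the floor:** Uploading a suitable combination of the model difference and the momentum buffer restores convergence at the same uplink cost (Corollary 2). Dropping momentum while keeping the FedCPSL server does not (Proposition 1).

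**Synopsis:** Section II states the model and Section III describes the new server. Section IV contains the bounds, Section V gives an example, and Section VI concludes. The main proofs are in the appendices.

## II. Problem Formulation

As in [1], the global model $\theta$ and the pseudo labels $\nu_i\in\mathcal V_i$ of $N$ devices are trained on

$$f(\theta,\nu)=\sum_{i=1}^N\omega_if_i(\theta,\nu_i),\qquad \omega_i\ge0,\quad\sum_i\omega_i=1 .$$

The localized models of [1] do not affect $\theta$, so we omit them. Let $\nu_i(\theta)$ minimize $f_i(\theta,\cdot)$, and define the optimality gap

$$G(\theta)=\|\nabla_\theta f(\theta,\nu(\theta))\|^2 .$$

Fix $\gamma\in[0,1)$ and put

$$h_j=1+\gamma+\dots+\gamma^{j-1},\qquad a_j=h_1+\dots+h_j,\qquad h_0=a_0=0 .$$

Thus $a_Q$ is the effective step count, denoted $\widetilde Q$ in [1].

**Devices.** In each round, $m$ devices are sampled uniformly without replacement. An active device receives a pair $(\theta,\mathbf c)$ and sets $\nu_i=\nu_i(\theta)$, which is the exact pseudo-label update used in the experiments of [1]. From $x_0=\theta$ and $\mu_0=0$ it runs

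$$\mu_t=\gamma\mu_{t-1}+g_t-\mathbf c_i+\mathbf c,\qquad x_t=x_{t-1}-\eta\mu_t,\tag{1}$$

where $g_t$ is a stochastic gradient of $f_i(\cdot,\nu_i)$ at $x_{t-1}$. After $Q$ steps it uploads $x_Q-\theta$ and $a_Q$. Equivalently, it uploads

$$Y=(\theta-x_Q)/\eta\qquad\text{and}\qquad Q .$$

Its control variable starts at zero and is updated by $\mathbf c_i\leftarrow\mathbf c_i-\mathbf c+Y/a_Q$. The server can therefore compute $\mathbf c_i$. We keep the restriction from [1, Theorem 1] that

$$\eta La_{\overline Q}\le1/8.\tag{2}$$

**Stopping rules.** The count $Q$ lies in $[\underline Q,\overline Q]$, where $2\le\underline Q\le\overline Q$. The decision to stop after step $t$ may depend on earlier rounds, the received pair, the first $t$ samples of the run, and private coins. Samples and coins are fresh in each run and independent across devices.

**Servers.** A server is any randomized algorithm that observes the active sets and the uploads, chooses a pair $(\theta,\mathbf c)$ for each active device, and outputs $\hat\theta$ after $R$ rounds. It knows all numerical parameters and has unlimited memory and computation. An *instance* consists of the costs, the sample laws and the stopping rules.

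The results are expressed through

$$D=\min\{\underline Q,\ \overline Q-\underline Q\},\qquad \mathcal E=\frac{\gamma^2\sigma^2}{\underline Q}\cdot\frac{a_D}{a_{\underline Q}}.\tag{3}$$

## III. Proposed Server

### A. Algorithm design

Suppose that the correction $\mathbf c-\mathbf c_i$ is zero. Up to local drift, $Y$ is then $a_Q$ times the local gradient, plus noise. Dividing by $a_Q$ correlates the weight with the noise. Dividing by a constant gives too much weight to devices that run longer.

We avoid both effects by holding $\theta$ fixed for a phase of several rounds. For each device the server records the share $\rho_i$ of its gradient that is still missing. The next upload gets weight $\rho_i/K$, which is fixed before the run starts. Every missing share then decays geometrically, whatever the stopping rule is.

### B. Algorithm implementation and explanation

> **Algorithm 1.** Input: $\theta^0$, number of phases $P$, phase length $\ell$, and $K\ge a_{\overline Q}$.
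>
> For $j=0,\dots,P-1$:
> 1. Set $\hat g=0$, and $\rho_i=1$ for all $i$.
> 2. In each of the next $\ell$ rounds, send $(\theta^j,\mathbf c_i)$ to every active device $i$. On receiving $(Y,Q)$, set $\hat g\leftarrow\hat g+\omega_i\rho_iY/K$, and then $\rho_i\leftarrow\rho_i(1-a_Q/K)$.
> 3. Set $\theta^{j+1}=\theta^j-\hat g/L$.
>
> Output $\hat\theta$ drawn uniformly from $\theta^0,\dots,\theta^{P-1}$.

Sending $\mathbf c=\mathbf c_i$ cancels the correction in (1). The device routine is unchanged.

## IV. Convergence Analysis

**Assumption 1 (Lower bounded).** Each $f_i$ is nonnegative, each $f_i(\theta,\cdot)$ has a unique minimizer, and $f(\theta^0,\nu(\theta^0))\le\Delta$.

**Assumption 2 (Smoothness).** Each $f_i(\cdot,\nu_i)$ is $L$-smooth.

**Assumption 3 (Bounded variance).** Given the past, $g_t$ is unbiased and has variance at most $\sigma^2$.

Up to a shift of the costs, these are implied by the assumptions of [1, Theorem 1]. Our $\sigma^2$ is the mini-batch variance.

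**Theorem 1.** *There is an absolute constant $c_1>0$ such that the following holds whenever (2) does. There are two instances satisfying Assumptions 1–3, each with identical devices, a quadratic cost in a scalar $\theta$, and i.i.d. additive gradient noise. For all $N$, $m$, $R$ and every server, the transcript has the same law under both instances, and on one of them*

$$\mathbb E\,G(\hat\theta)\ge c_1\min\{L\Delta,\mathcal E\}.$$

*Proof:* The model difference does not determine the momentum buffer. Among runs with the same current difference, a device can stop those moving left in one instance and those moving right in the other. The early uploads then have the same law in both instances, while the surviving runs are displaced in opposite directions. We choose the stopping probabilities so that this displacement exactly cancels the difference between the true gradients. See Appendix A. ∎

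The noise in Theorem 1 has rare large values. These are not needed for a floor to exist.

**Theorem 2.** *Theorem 1 holds with noise $\mathcal N(0,\sigma^2)$ and $Q\in\{\underline Q,\underline Q+D\}$ if, for $D\ge1$, the quantity $\mathcal E$ is replaced by $(h_D/D)\,\mathcal E$. The factor $h_D/D$ is at least $1/2$ when $D\le1/(1-\gamma)$.*

*Proof:* The stopping rules come from a coupling, whose existence we deduce from Gaussian noise stability. See Appendix C. ∎

We next show that Theorem 1 is tight.

**Theorem 3.** *Let Assumptions 1–3 hold and let $0<\epsilon^2\le L\Delta$. Choose*

$$P=\Big\lceil\frac{L\Delta}{\epsilon^2}\Big\rceil,\qquad K=a_{\overline Q}+\frac{32\sigma^2h_{\overline Q}^2\|\omega\|^2}{h_{\underline Q}\,\epsilon^2},\qquad \ell=\Big\lceil\frac{NK}{m\,a_{\underline Q}}\ln(8P)\Big\rceil,$$

*and let $\eta La_{\overline Q}\le\min\{1/(8\sqrt P),\ \epsilon/(14\sigma)\}$. For all stopping rules, Algorithm 1 satisfies*

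$$\mathbb E\,G(\hat\theta)\le11\epsilon^2+700\,\mathcal E ,$$

*and its number of rounds is*

$$O\left(\frac{L\Delta}{\epsilon^2}\left[\frac Nm\cdot\frac{a_{\overline Q}}{a_{\underline Q}}+\frac{h_{\overline Q}^2}{h_{\underline Q}^2}\cdot\frac{N\|\omega\|^2\sigma^2}{m\underline Q\,\epsilon^2}\right]\log\frac{2L\Delta}{\epsilon^2}\right).\tag{4}$$

*Proof:* The main step bounds the extent to which momentum violates Wald's identity. See Appendix D. ∎

Returning $\theta^0$ gives $G\le2L\Delta$. Together with Theorems 1 and 3, this determines the floor.

**Corollary 1.** *With absolute constants, and for all $N$, $m$ and $\omega$,*

$$\inf_{\eta\text{ obeying }(2)}\ \ \inf_{R,\ \text{server}}\ \ \sup_{\text{instances}}\ \mathbb E\,G(\hat\theta)=\Theta\big(\min\{L\Delta,\mathcal E\}\big),$$

*where the supremum is over instances satisfying Assumptions 1–3.*

The floor is a property of what the devices upload. A device could avoid it by discarding all steps after the first $\underline Q$. The following change also makes use of those steps.

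**Corollary 2.** *Let the devices drop the control variables and upload $(1-\gamma)Y+\gamma\mu_Q$ in place of $Y$. Suppose that the conditional mean of $Q$ at the start of each run is at least a known number $Q_*$. Under the assumptions and step size of Theorem 3, Algorithm 1 with $a_Q$ replaced by $Q$, and suitable $K$ and $\ell$, achieves $\mathbb E\,G(\hat\theta)\le11\epsilon^2$. Its number of rounds is*

$$O\left(\frac{L\Delta}{\epsilon^2}\left[\frac{N\overline Q}{mQ_*}+\frac{N\|\omega\|^2\sigma^2}{mQ_*\epsilon^2}\right]\log\frac{2L\Delta}{\epsilon^2}\right).$$

**Remark 1 (Size of the floor).** If $\overline Q\ge2\underline Q$ and $\gamma\ge1/2$, then $\mathcal E=\Theta(\sigma^2/\underline Q)$. This is the variance of the average gradient in a single shortest run. No number of rounds or devices reduces it by more than a constant factor. The results do not contradict [1] when the step counts are independent of the current samples.

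**Remark 2 (Rate above the floor).** In high dimension and for small $\epsilon^2/(L\Delta)$, finding an $\epsilon$-stationary point requires $\Omega(L\Delta\sigma^2/\epsilon^4)$ stochastic gradients [15]. Devices that always stop at $\underline Q$ supply $m\underline Q$ of them per round. Hence the second term of (4) is optimal up to the logarithm when the weights are uniform, $\epsilon^2\ge\mathcal E$, and $h_{\overline Q}=O(h_{\underline Q})$. The last condition holds if $\underline Q\ge1/(1-\gamma)$ or $\overline Q=O(\underline Q)$. We do not claim that the first term is optimal.

**Remark 3 (Knowledge of the rule).** The two hard instances use different stopping rules, and the server may know both. If a sample can carry one bit that does not affect its gradient, the two rules can be merged into one public rule that reads this bit.

## V. An Example without Momentum

When $\gamma=0$ we have $\mathcal E=0$, so Algorithm 1 reaches any accuracy. The FedCPSL server does not. In round $r$ it broadcasts $\theta^r$ and $\mathbf c=\sum_i\omega_i\mathbf c_i$, and sets

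$$\theta^{r+1}=\theta^r-\eta\eta_g\frac Nm\sum_{i\text{ active}}\omega_i\frac{Y_i}{Q_i}.$$

**Proposition 1.** *Let $\gamma=0$ and $L\Delta\ge\sigma^2/\underline Q$, and assume (2). There is an instance with identical quadratic costs and Gaussian noise on which, for every $\eta_g$ and every $r$, FedCPSL has*

$$\mathbb E\,G(\theta^r)\ge\frac{\sigma^2}{9\underline Q}\Big(1-\frac{\underline Q}{\overline Q}\Big)^2 .$$

*Proof:* Take the cost $\frac L2(\theta+b/L)^2$, the initial point $\theta^0=0$, and noise $\xi_t\sim\mathcal N(0,\sigma^2)$. Put $k_j=(1-\eta L)^{j-1}$, which lies in $[7/8,1]$ for $j\le\overline Q$, and put $Z_q=\sum_{t\le q}k_{q-t+1}\xi_t$. Each device stops at $\underline Q$ if $Z_{\underline Q}<0$, and at $\overline Q$ otherwise. Then

$$b_0:=-\mathbb E\frac{Z_Q}{Q}=\sqrt{\frac{\operatorname{Var}Z_{\underline Q}}{2\pi}}\left(\frac1{\underline Q}-\frac{(1-\eta L)^{\overline Q-\underline Q}}{\overline Q}\right).$$

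So $b_0^2$ is at least the claimed bound and at most $\sigma^2/(2\pi\underline Q)$. Let $\bar k=\mathbb E[Q^{-1}\sum_{j\le Q}k_j]\in[7/8,1]$, and choose $b=b_0/\bar k$. Assumption 1 then holds.

The upload is $Y=(L\theta^r+b+\mathbf c-\mathbf c_i)\sum_{j\le Q}k_j+Z_Q$, and $Q$ is independent of the past. Since $\sum_i\omega_i(\mathbf c-\mathbf c_i)=0$,

$$\mathbb E\theta^{r+1}=\mathbb E\theta^r-\eta\eta_g\big(\bar k(L\,\mathbb E\theta^r+b)-b_0\big).$$

Thus $\mathbb E\theta^r=0$ for all $r$, and $\mathbb E(L\theta^r+b)^2\ge b^2\ge b_0^2$. ∎

## VI. Conclusion

With the upload of FedCPSL, local momentum and data-dependent stopping together create an error floor that no server can remove. We have determined this floor up to absolute constants, given a server that attains it, and shown that a different upload eliminates it. The exact floor under Gaussian noise when $D\gg1/(1-\gamma)$ remains open, as does the optimal dependence of the round count on $\overline Q/\underline Q$.

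## Appendix A: Proof of Theorem 1

In the appendices, $n=\underline Q$, and $c,C$ denote positive absolute constants that may change from line to line. The sequence $h_j$ is nondecreasing and $h_j/j$ is nonincreasing. Using also $\gamma^j\le e^{-(1-\gamma)j}$, we get

$$\tfrac12jh_j\le a_j\le jh_j,\qquad \tfrac12\min\{j,\tfrac1{1-\gamma}\}\le h_j\le\min\{j,\tfrac1{1-\gamma}\}.\tag{5}$$

In particular $\frac12\min\{D,h_n\}\le h_D\le\min\{D,h_n\}$, so

$$\tfrac12Dh_Dh_n\le h_D^2(D+h_n)\le2Dh_Dh_n.\tag{6}$$

Theorem 1 is trivial if $\mathcal E=0$, so let $\gamma,\sigma>0$ and $D\ge1$. Put $T=n+D\le2n$ and $A=h_n\sqrt n$.

**Step 1: Reduction to one run.** For $s=\pm1$ and $0<b\le\sqrt{2L\Delta}$, instance $s$ has $\theta^0=0$ and

$$f_i(\theta,\nu_i)=\tfrac L2(\theta+sb/L)^2+\tfrac L2\|\nu_i-\nu_i^0\|^2,\qquad g_t=Lx_{t-1}+sb+\xi_t .$$

Here $\nu_i^0\in\mathcal V_i$ is fixed, and the $\xi_t$ are i.i.d. and centered. Define

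$$k_0=0,\qquad k_1=1,\qquad k_{j+1}=(1+\gamma-\eta L)k_j-\gamma k_{j-1}.$$

Solving (1) gives

$$Y=(L\theta+\mathbf c-\mathbf c_i)\sum_{j\le Q}k_j+U_Q,\qquad U_q=\sum_{t\le q}k_{q-t+1}(sb+\xi_t).$$

We will construct stopping rules that use only the noise and coins of the current run, and for which $(Q,U_Q)$ has the same law for both signs. The first term of $Y$ is a function of $Q$ and the earlier transcript. By induction on the rounds, the whole transcript and $\hat\theta$ then have the same law in both instances. It follows that

$$\max_s\mathbb E(L\hat\theta+sb)^2\ge L^2\,\mathbb E\hat\theta^2+b^2\ge b^2.$$

It therefore suffices to construct such rules for every $b^2\le c\mathcal E$. This task is invariant under a common rescaling of $b$ and the noise, so we take $\sigma^2=2$.

**Step 2: The noise.** Let

$$\xi_t=\zeta_t+\sqrt D\,I_t\zeta_t'+\sqrt n\,I_t'J_t ,$$

with all variables independent. Here $\zeta_t,\zeta_t'$ are standard normal, and $I_t,I_t'$ are Bernoulli with means $1/(2D)$ and $1/(4n)$. The variable $J_t$ has density $\psi(x)=\frac32(1+|x|)^{-4}$ and variance $1$. Thus $\operatorname{Var}\xi_t=7/4$. A stopping rule may use $I_t$ and $I'_t$, because the device can draw them from their conditional law given $\xi_t$. Write $\psi_A(w)=\psi(w/A)/A$.

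For $n\le q<T$, split $U_T=W_q+Z_q$, where

$$W_q=s\beta+\sum_{t\le q}k_{T-t+1}\xi_t,\qquad Z_q=\sum_{q<t\le T}k_{T-t+1}\xi_t,\qquad\beta=b\sum_{j\le T}k_j .$$

The variable $Z_q$ is independent of the first $q$ steps, and its law does not depend on $s$. Let $p_q$ be the density of $W_q-s\beta$. The next two lemmas are proved in Appendix B.

**Lemma 1.** *For $j\le\overline Q$ we have $\frac78h_j\le k_j\le h_j$. Suppose that $j\ge n/2+1$, $d\ge D/2$ and $j+d\le T$, and put $\Gamma_i=k_{i+d}-k_ik_{j+d}/k_j$. Then*

$$\Gamma_1\ge\frac{\gamma h_D}6,\qquad\sum_{1\le i<j}\Gamma_i^2\ge\frac{\gamma^2h_D^2h_n}{144}.$$

**Lemma 2.** *For $n\le q<T$ and all $w$, we have $p_q(w)+A|p_q'(w)|\le C\psi_A(w)$.*

Put $\tau=\gamma h_D\sqrt{D+h_n}/12$, so that $\tau\le A$. Assume that $\beta\le c_0\tau$, where the absolute constant $c_0\le1/5$ is fixed in Step 5.

**Step 3: Times at which the device may stop.** A *pattern* $e$ consists of a time $q$ and values of $(I_l,I_l')_{l\le q}$ such that:

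- $n\le q<n+D/2$, $I_q=1$, and $I_l=0$ for $n\le l<q$;
- $\sum_{l<n}I_l\le n/D$;
- exactly one index $t\le q$ has $I'_t=1$, and it satisfies $t\le n/2$.

Distinct patterns are disjoint events, and each is recognized at its own time $q$. Summed over $q$, the first condition has probability at least $\frac D2\cdot\frac1{2D}\cdot\frac12$. The second has probability at least $\frac12$ by Markov's inequality. For each $q$, the third has probability at least $\frac n3\cdot\frac1{4n}\cdot\frac12$. By independence,

$$\Pi:=\sum_e\Pr(e)\ge1/384 .$$

**Step 4: A density lower bound.** Condition on a pattern $e$. Put $j=q-t+1$ and $d=T-q$, which satisfy the hypotheses of Lemma 1. Both $k_j$ and $k_{j+d}$ lie in $[\frac7{16}h_n,2h_n]$, so $\varrho=k_{j+d}/k_j$ lies in $(0,5)$. Consider

$$X=W_q-\varrho U_q=s\beta'+\sum_{i=1}^q\Gamma_i\,\xi_{q-i+1},\qquad|\beta'|\le5\beta\le\tau .$$

Since $\Gamma_j=0$, the variable $J_t$ cancels. Hence $X$ is Gaussian, and its variance $\tau_e^2$ satisfies

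$$\tau_e^2\ge D\Gamma_1^2+\sum_{1\le i<j}\Gamma_i^2\ge\tau^2 .$$

We also have $W_q=s\beta+W'+\kappa J_t$, with $\kappa\in[\frac7{16}A,2A]$. The pair $(X,W')$ is jointly Gaussian and independent of $J_t$. The variable $W'$ is centered, with variance at most $4h_n^2(2n+n+D)\le16A^2$.

Let $|x|\le\tau_e$. Then $x$ is within $2\tau_e$ of the mean of $X$, so the density of $X$ at $x$ is at least $c/\tau_e$. Given $X=x$, the variable $W'$ has mean at most $8A$ in absolute value and standard deviation at most $4A$. Thus $|s\beta+W'|\le17A$ with conditional probability at least $3/4$. For $|z|\le17A$, the density of $\kappa J_t$ at $w-z$ is at least $c\psi_A(w)$. Therefore the density $\pi_e^s$ of $(\varrho U_q,W_q)$ given $e$ satisfies

$$\pi_e^s(u,w)\ge c\,\psi_A(w)/\tau_e\qquad\text{whenever }|w-u|\le\tau_e.\tag{7}$$

**Step 5: The stopping probabilities.** Define

$$H_q(w)=-\int_{w-\beta}^{w+\beta}p_q(z)\,dz,\qquad\Lambda_e(x)=\frac1{\tau_e}\Big(1-\frac{|x|}{\tau_e}\Big)_+,$$

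$$\varphi_e(u,w)=\frac{\partial}{\partial w}\big[H_q(w)\Lambda_e(w-u)\big].$$

The two marginals of $\varphi_e$ are

$$\int\varphi_e\,dw=0,\qquad\int\varphi_e\,du=p_q(w-\beta)-p_q(w+\beta).\tag{8}$$

Since $\beta\le A$, Lemma 2 gives $|H_q|\le C\beta\psi_A$ and $|H_q'|\le C(\beta/A)\psi_A$. Hence

$$|\varphi_e(u,w)|\le C\Big(\frac\beta A+\frac\beta{\tau_e}\Big)\frac{\psi_A(w)}{\tau_e}\,\mathbf 1\{|w-u|\le\tau_e\}.$$

Both ratios in the parentheses are at most $c_0$. By (7), a small enough $c_0$ ensures that $|\varphi_e|\le\Pi\,\pi_e^s$ for both signs.

The rule in instance $s$ is as follows. If pattern $e$ occurs, the device stops at its time $q$ with probability

$$\frac{(s\varphi_e)_+}{\Pi\,\pi_e^s}\quad\text{evaluated at }(\varrho U_q,W_q).$$

In all other cases it stops at $T$.

**Step 6: The laws agree.** Put $\lambda_e=\Pr(e)/\Pi$, so that $\sum_e\lambda_e=1$. On the event that $e$ occurs and the device stops early, $(\varrho U_q,W_q)$ has sub-probability density $\lambda_e(s\varphi_e)_+$. The difference between the two instances is $\lambda_e\varphi_e$. By the first identity in (8), the laws of $(Q,U_Q)$ agree on $\{Q<T\}$.

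Now continue every run virtually to time $T$. Let $\Sigma$ be the law of $U_T$ for $s=1$ minus its law for $s=-1$. For each $q$, the signed measure $\Sigma$ is the convolution of $p_q(\cdot-\beta)-p_q(\cdot+\beta)$ with the law of $Z_q$. By the second identity in (8), the runs stopped at pattern $e$ contribute exactly $\lambda_e\Sigma$ to $\Sigma$. The runs with $Q=T$ therefore contribute $\Sigma-\sum_e\lambda_e\Sigma=0$. So the laws also agree on $\{Q=T\}$.

Finally, $\beta\le4bnh_n\le8ba_n$. By (5) and (6),

$$\tau^2\ge\frac{\gamma^2Dh_Dh_n}{288}\ge\frac{\gamma^2a_Da_n}{288\,n}.$$

Thus $\beta\le c_0\tau$ holds for every $b^2\le c\mathcal E$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The sequence $h_j$ solves the recursion for $k_j$ with $\eta L=0$. Variation of constants gives

$$k_j=h_j-\eta L\sum_{l=1}^{j-1}h_{j-l}k_l .$$

If $0\le k_l\le h_l$ for all $l<j$, the subtracted term lies between $0$ and $\eta Lh_ja_j\le h_j/8$. This proves the first claim by induction.

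Let $r_1,r_2$ be the characteristic roots of the recursion. Then $r_1r_2=\gamma$ and $k_j=(r_1^j-r_2^j)/(r_1-r_2)$. Substitution gives the classical identity for Lucas sequences

$$k_jk_{i+d}-k_ik_{j+d}=\gamma^ik_{j-i}k_d\qquad(i\le j),$$

which extends to equal roots by continuity. For $1\le i\le j/2$ it yields

$$\Gamma_i=\gamma^i\frac{k_{j-i}k_d}{k_j}\ge\gamma^i\Big(\frac7{16}\Big)^2h_D\ge\frac{\gamma^ih_D}6 .$$

This range includes $i=1$, because $j\ge2$. Since $2\lfloor j/2\rfloor\ge n/2$, we also have

$$\sum_{1\le i\le j/2}\gamma^{2i-2}=\frac{h_{2\lfloor j/2\rfloor}}{1+\gamma}\ge\frac{h_n}4 .$$

The last claim follows. ∎

*Proof of Lemma 2.* Split $W_q-s\beta=\Xi_0+\Xi_1+\Xi_2$ according to the three terms of the noise. These parts are independent, and all the weights $k_{T-t+1}$ lie in $(0,2h_n]$. The first part is Gaussian, with

$$\Big(\frac7{16}\Big)^2A^2\le\Big(\frac78\Big)^2\sum_{i\le n}h_i^2\le\operatorname{Var}\Xi_0\le8A^2.\tag{9}$$

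The second satisfies $\mathbb E\Xi_1^4\le48D^2h_n^4\,\mathbb E(\sum_{t\le q}I_t)^2\le96A^4$. We claim that

$$\Pr\big(|\Xi_1+\Xi_2-x|\le A\big)\le C(1+|x|/A)^{-4}.\tag{10}$$

It is enough to treat $|x|\ge2A$. The event then forces $|\Xi_1|\ge|x|/4$ or $|\Xi_2|\ge|x|/4$. Markov's inequality handles the first case.

For the second case, condition on the indicators $I'_t$, and let $n'$ of them equal one. Some summand of $\Xi_2$ has absolute value at least $|x|/(4n')$. Each summand has density at most $12A^3/y^4$ at $y$. Given all the other variables, that summand must also lie in a fixed interval of length $2A$. A union bound gives probability at most $Cn'^5(A/x)^4$. The variable $n'$ is binomial with mean at most $1/2$, so $\mathbb En'^5\le C$. This proves (10).

By (9), convolution with the density of $\Xi_0$ gives

$$p_q(w)+A|p_q'(w)|\le\frac CA\,\mathbb E\exp\Big(-\frac{(w-\Xi_1-\Xi_2)^2}{CA^2}\Big).$$

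Sum (10) over the centers $x=w+2lA$, $l\in\mathbb Z$, using $1+|w|/A\le(1+|x|/A)(1+2|l|)$. The result is at most $C\psi_A(w)$. ∎

## Appendix C: Proof of Theorem 2

Let $\Phi$ be the standard normal distribution function. We use two known results.

- **Strassen's theorem [16].** Let $P_+,P_-$ be laws on $\mathbb R^2$, and let $\Omega\subset\mathbb R^2\times\mathbb R^2$ be closed. They have a coupling supported on $\Omega$ if, for every closed $F$, $P_+(F)\le P_-(\{z':(z,z')\in\Omega\text{ for some }z\in F\})$.
- **Borell's theorem [17], [18].** Let $U_0,W_0$ be jointly Gaussian and standard, with correlation $r\ge0$. If $\Pr(U_0\in B_1)=\Phi(x)$ and $\Pr(W_0\in B_2)=\Phi(y)$, then $\Pr(U_0\in B_1,W_0\in B_2)\le\Pr(U_0\le x,W_0\le y)$.

**Lemma 3.** *Under $P_\pm$, let $(U,W)$ be Gaussian with unit variances, correlation $r\in[0,1)$ and mean $\pm(\alpha_1,\alpha_2)$. If $|\alpha_1|,|\alpha_2|\le\frac18\sqrt{1-r^2}$, there is a coupling in which $U_+=U_-$ or $W_+=W_-$ almost surely.*

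*Proof:* A closed set lies in the product of its two projections, which are Borel. By Strassen's theorem it suffices to show, for Borel sets $B_1,B_2$, that

$$P_+(U\in B_1,\ W\in B_2)\le P_-(U\in B_1\text{ or }W\in B_2).\tag{11}$$

Write $P_+(U\in B_1)=\Phi(x)$ and $P_+(W\in B_2)=\Phi(y)$. If $x$ or $y$ is infinite, (11) is immediate. Otherwise put $\delta=2\max\{|\alpha_1|,|\alpha_2|\}$. The Neyman–Pearson lemma gives $P_-(U\notin B_1)\le\Phi(\delta-x)$ and $P_-(W\notin B_2)\le\Phi(\delta-y)$. Apply Borell's theorem to the two sets under $P_+$, and to their complements under $P_-$. This reduces (11) to

$$\Pr(U_0\le x,\ W_0\le y)\le\Pr(U_0\le x-\delta\text{ or }W_0\le y-\delta).\tag{12}$$

Write $U_0=N_1+N_2$ and $W_0=N_1-N_2$, where $N_1,N_2$ are independent Gaussians and $\operatorname{Var}N_2=(1-r)/2\ge4\delta^2$. Let $F_1$ be the distribution function of $N_1$, and put

$$V=\Big|N_2-\frac{x-y}2\Big|-\frac\delta2,\qquad z=\frac{x+y-\delta}2,\qquad\phi(v)=F_1(z+v)-F_1(z-v).$$

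The right side of (12) minus the left side equals $\mathbb E\phi(V)$. The function $\phi$ is odd and increasing, and $V\ge-\delta/2$. Moreover,

$$\Pr(V<\delta/2)\le\frac{2\delta}{\sqrt{2\pi\operatorname{Var}N_2}}<\frac12 .$$

Hence $\mathbb E\phi(V)\ge\phi(\delta/2)\big(1-2\Pr(V<\delta/2)\big)\ge0$. ∎

To prove Theorem 2, use Step 1 of Appendix A, rescaled so that $\xi_t\sim\mathcal N(0,1)$. Define $W_n$, $Z_n$ and $\beta$ as in Step 2. The pair $(U_n,W_n)$ is Gaussian with a correlation $r\ge0$. As in (9), both variances lie in $[(\frac7{16})^2A^2,4A^2]$. Both means are at most $\beta\le4bnh_n$ in absolute value, so the standardized means are at most $10b\sqrt n$.

By Lagrange's identity,

$$(1-r^2)\operatorname{Var}U_n\operatorname{Var}W_n=\sum_{1\le i<j\le n}(k_jk_{i+D}-k_ik_{j+D})^2 .$$

At least $n/3$ indices $j\le n$ satisfy $j\ge n/2+1$. By Lemma 1, each contributes at least $(\frac7{16}h_n)^2\gamma^2h_D^2h_n/144$. Therefore

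$$1-r^2\ge\frac{c\gamma^2h_D^2}{nh_n}.$$

Lemma 3 thus applies when $b^2\le c\gamma^2h_D^2/(n^2h_n)$. By (5), this covers all $b^2\le c(h_D/D)\mathcal E$.

In instance $s$, stop at $n$ with the conditional probability, under the coupling, that the first coordinates agree given the observed pair $(U_n,W_n)$. Otherwise run to $T$. The laws of $U_n$ on the stopping event agree, and so do the laws of $W_n$ on its complement. Adding the independent variable $Z_n$ shows that $(Q,U_Q)$ has the same law in both instances. The last sentence of the theorem follows from (5). ∎

## Appendix D: Proofs of Theorem 3 and Corollary 2

Consider one run, conditioned on everything before it. Let $\xi_t$ be the gradient noise, set to zero after the run stops, and define

$$S_t=\sum_{l\le t}\xi_l,\qquad V_t=\sum_{l\le t}\gamma^{t-l}\xi_l,\qquad M_t=\sum_{l\le t}h_{t-l+1}\xi_l,\qquad S^*=\max_{t\le Q}\|S_t\| .$$

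Let $\nabla_i=\nabla_\theta f_i(\theta,\nu_i(\theta))$ and $\delta=\eta La_{\overline Q}\le1/8$. Since the correction in (1) vanishes,

$$Y=a_Q\nabla_i+M_Q+O_Q,\qquad O_t=\sum_{l\le t}h_{t-l+1}\big(\nabla_\theta f_i(x_{l-1},\nu_i)-\nabla_i\big).$$

**Lemma 4.** *For every stopping rule,*

$$\|\mathbb EM_Q\|\le4\sqrt{\mathcal E}\ \mathbb Ea_Q,\qquad\mathbb E\|M_Q\|^2\le\frac{8\sigma^2h_{\overline Q}^2}{h_n}\,\mathbb Ea_Q,$$

$$\mathbb E\frac{\|O_Q\|^2}{a_Q}\le3\delta^2\big(\|\nabla_i\|^2+16\sigma^2\big)\,\mathbb Ea_Q .$$

*Proof:* We have $M_t=\gamma M_{t-1}+S_t$, so $\|M_t\|\le h_tS^*$ for $t\le Q$. Doob's inequality gives $\mathbb E(S^*)^2\le4\sigma^2\mathbb EQ$. Together with $Q\le2a_Q/h_n$, this proves the second claim.

For the first claim, suppose that $\overline Q\ge2n$. Optional stopping gives $\mathbb ES_Q=0$, and therefore

$$\|\mathbb EM_Q\|=\gamma\|\mathbb EM_{Q-1}\|\le\gamma\,\mathbb E[h_QS^*]\le2\gamma\sigma\sqrt{\mathbb Eh_Q^2\ \mathbb EQ}.$$

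Now $h_Q^2\le(h_n/n)Qh_Q\le2h_na_Q/n$ and $Q\le2a_Q/h_n$. So the right side is at most $4\gamma\sigma\,\mathbb Ea_Q/\sqrt n$, as required.

Suppose instead that $\overline Q=n+D<2n$. The process $M_t+\gamma h_{\overline Q-t}V_t=\sum_{l\le t}h_{\overline Q-l+1}\xi_l$ is a martingale, so $\|\mathbb EM_Q\|\le\gamma h_D\,\mathbb E\|V_Q\|$. The process $\|V_t\|^2-\sigma^2t$ is a supermartingale, and $\mathbb E\|V_n\|^2\le\sigma^2h_n$. Hence $\mathbb E\|V_Q\|^2\le\sigma^2(h_n+D)$. By (6) and (5),

$$\|\mathbb EM_Q\|^2\le2\gamma^2\sigma^2Dh_Dh_n\le8\,\mathcal E\,a_n^2 .$$

For the third claim, let $y^*=\max_{t\le Q}\|\theta-x_t\|/\eta$. Smoothness gives $\|O_t\|\le a_t\eta Ly^*$. Hence $y^*\le a_{\overline Q}\|\nabla_i\|+h_{\overline Q}S^*+\delta y^*$, which implies

$$\eta Ly^*\le\tfrac87\,\delta\big(\|\nabla_i\|+2S^*/\overline Q\big).\tag{13}$$

Square (13), multiply by $a_Q$, and use $Q\le a_Q\le\overline Q^2$ and Doob's inequality. ∎

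**Error of one phase.** Condition on the start of a phase with model $\theta$. Put $\Psi=f(\theta,\nu(\theta))$ and $\nabla=\sum_i\omega_i\nabla_i$. Nonnegativity and smoothness give $\sum_i\omega_i\|\nabla_i\|^2\le2L\Psi$.

Let $w_i^r=\rho_i/K$ be the weight of device $i$ in round $r$, with $w_i^r=0$ if it is inactive. Write $a_i^r,M_i^r,O_i^r$ for the quantities of that run. A bar denotes expectation given the earlier rounds and the current active set, and this information determines $w_i^r$. If $\rho_i^{\rm end}$ is the final share, then $\sum_rw_i^ra_i^r=1-\rho_i^{\rm end}\le1$. Consequently,

$$\hat g-\nabla=-\sum_i\omega_i\rho_i^{\rm end}\nabla_i+\sum_{i,r}\omega_iw_i^r\bar M_i^r+\sum_{i,r}\omega_iw_i^r(M_i^r-\bar M_i^r)+\sum_{i,r}\omega_iw_i^rO_i^r .$$

We bound the second moments of the four terms in order.

1. We have $\mathbb E(\rho_i^{\rm end})^2\le\mathbb E\rho_i^{\rm end}\le(1-\frac{ma_n}{NK})^\ell\le\frac1{8P}$. So the first term contributes at most $L\Psi/(4P)$.

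2. The increments $w_i^r(\bar a_i^r-a_i^r)$ are martingale differences. Hence $\mathbb E(\sum_rw_i^r\bar a_i^r)^2\le2+2\,\mathbb E\sum_r(w_i^ra_i^r)^2\le4$. By Lemma 4, the second term contributes at most $64\,\mathcal E$.

3. The summands of the third term are orthogonal across rounds and devices. Also $w_i^r\le1/K$ and $\mathbb E\sum_rw_i^r\bar a_i^r\le1$. By Lemma 4, this term contributes at most $8\sigma^2h_{\overline Q}^2\|\omega\|^2/(h_nK)\le\epsilon^2/4$.

4. The Cauchy–Schwarz inequality gives $\|\sum_rw_i^rO_i^r\|^2\le\sum_rw_i^r\|O_i^r\|^2/a_i^r$. By Lemma 4, the last term contributes at most $3\delta^2(2L\Psi+16\sigma^2)\le L\Psi/(4P)+\epsilon^2/4$.

Adding these bounds and multiplying by four gives

$$\mathbb E\|\hat g-\nabla\|^2\le\frac{2L\Psi}P+v,\qquad v=2\epsilon^2+256\,\mathcal E .$$

**Descent over phases.** Let $\Psi^j=f(\theta^j,\nu(\theta^j))$. Smoothness and the optimality of the new pseudo labels give

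$$\Psi^{j+1}\le\Psi^j-\frac{G(\theta^j)}{2L}+\frac{\|\hat g-\nabla\|^2}{2L}.$$

Taking expectations,

$$\mathbb E\Psi^{j+1}\le\Big(1+\frac1P\Big)\mathbb E\Psi^j-\frac{\mathbb EG(\theta^j)-v}{2L}.$$

Multiply by $(1+1/P)^{-j-1}\in[1/e,1]$ and sum over $j<P$. Since $\Psi^P\ge0$,

$$\mathbb EG(\hat\theta)\le e\Big(\frac{2L\Delta}P+v\Big)\le11\epsilon^2+700\,\mathcal E .$$

The number of rounds is $P\ell$, which gives (4) because $a_n\ge nh_n/2$. ∎

**Proof of Corollary 2.** Since $(1-\gamma)h_j+\gamma^j=1$, the new upload equals

$$\sum_{t\le Q}g_t=Q\nabla_i+S_Q+O',\qquad\|O'\|\le Q\,\eta Ly^* .$$

We have $\mathbb ES_Q=0$ and $\mathbb E\|S_Q\|^2\le\sigma^2\mathbb EQ$. The trajectory is unchanged, so (13) gives $\mathbb E[\|O'\|^2/Q]\le3\delta^2(\|\nabla_i\|^2+16\sigma^2)\mathbb EQ$. Choose

$$K=\overline Q+\frac{4\sigma^2\|\omega\|^2}{\epsilon^2},\qquad\ell=\Big\lceil\frac{NK}{mQ_*}\ln(8P)\Big\rceil .$$

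Then $\mathbb E\rho_i^{\rm end}\le(1-\frac{mQ_*}{NK})^\ell\le\frac1{8P}$. Bounds 1, 3 and 4 above hold with $Q$ in place of $a_Q$, and the second term vanishes. The descent argument applies with $v=2\epsilon^2$. ∎
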